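# What Random Spans Determine: Subspace Learning Beyond Grassmann Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Grassmann averaging performs Principal Component Analysis (PCA) by replacing each $K$-tuple of observations with its span and averaging the spans. Its justification assumes Gaussian data. We ask what the spans retain in general. Our main theorem concerns i.i.d. nonzero observations, in $\mathbf R^D$ or a separable Hilbert space, that are not confined to a $K$-dimensional subspace. It states that the law of the span of $K$ observations determines the law of the direction of one observation. No density, moment or symmetry is assumed.

Averaging cannot extract this information: for $2\le K<D$, no nontrivial bounded loss on the Grassmannian yields the principal subspace for every distribution of unit vectors. Nonlinear estimators can. In $\mathbf R^D$ we give one that is consistent whenever $K$-dimensional subspaces have probability zero, and an online one with an explicit error bound for densities bounded above and below. The main tool is a Brunn–Minkowski inequality for the hyperplanes spanned by an arbitrary measure.

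# 1 Introduction

PCA is normally computed from second moments. Hauberg et al. [1] proposed a geometric substitute, in which the leading component is an average of the lines through the observations. Chakraborty, Hauberg and Vemuri [2] extended this to $K$ components. They cut the data into blocks of size $K$, keep the span of each block, and take an intrinsic mean or median on the Grassmannian. Their argument that this gives PCA is made for Gaussian data, while their applications involve video, shapes and kernel features.

The method has two steps, passing to spans and averaging them, and either could be what ties it to the Gaussian model. The first looks the more destructive, since a span does not tell us where inside it the observations were. In this paper we show that it is the second.

*Spans lose only the lengths and signs of the observations.* Let $\mu$ be the law of the line through one observation. If $\mu$ is not carried by a $K$-dimensional subspace, then no other law has the same distribution of $K$-fold spans (Theorem 4). This covers atomic, smooth and fractal laws, in finite or infinite dimension. After a constant coordinate is appended to the data, the same theorem recovers the whole distribution, and with it ordinary and kernel PCA (Corollary 1).

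*No average recovers PCA in general.* For $2\le K<D$, suppose that the expectation of a bounded loss is always minimized by the principal subspace of unit-norm data. Then the loss does not depend on the candidate subspace (Theorem 1).

*Other estimators do.* In $\mathbf R^D$, a minimum distance estimator is consistent whenever $K$-dimensional subspaces are $\mu$-null (Corollary 2). Under a lower bound on one of the two densities compared, the second moment matrix is Lipschitz in the law of the spans for the Hellinger distance (Theorem 5). The constant is independent of $D$, though exponential in $K$. This gives an online algorithm with a global error bound relative to a dictionary of bounded densities (Theorem 6).

## 1.1 Related Work

*Statistics of spans.* For Gaussian data the span follows a parametric law that identifies the covariance up to scale. Its estimation is studied by Auderset et al. [3] and by Ciobotaru and Mazza [4]. Our uniqueness theorem drops the model for both of the laws being compared. Eftekhari et al. [5] exhibit bias of a Fréchet mean in a missing-data problem. Banerjee et al. [6] prove a central limit theorem around the population Fréchet mean, which leaves open what that mean represents.

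*Stochastic geometry.* The closest uniqueness results that we know of concern intersections of stationary Poisson hyperplanes [7, 8]. There each tuple is weighted by the volume of its parallelepiped, so the law of the span is expressed through projection volumes of a single zonoid. The span does not reveal this weight, and we know of no earlier uniqueness theorem for the unweighted law.

*Concavity.* Deriving uniqueness from a Brunn–Minkowski inequality goes back to Minkowski. Two cases of our inequality follow from known results. For measures with densities, the Blaschke–Petkantschin formula [7] reduces it to the Brunn–Minkowski inequality for zonoids. For finitely supported measures, it is the log-concavity of matroid basis polynomials [9, 10]. We treat arbitrary measures with the tangent measures of Preiss [11]. The passage from two points to $K$ points is Oppenheim's trickle-down argument [12], as used in [9]. A similar spectral argument for mixed volumes appears in [13].

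*Motivation for our work:* Robust, online and kernel versions of Grassmann averaging all see the data only through spans. What the spans determine is therefore the limit of what any such method can learn.

# 2 Spans and Their Averages

## 2.1 The Geometry of Spans

Let $V$ be a real separable Hilbert space and $\mathsf P(V)$ its projective space. We represent points of $\mathsf P(V)$ by unit vectors and identify a subspace with its set of points. We write $x_1\vee\dots\vee x_k$ for a span, and call a tuple *free* if it is linearly independent. Measures on $\mathsf P(V)$ are finite and Borel. The *rank* of a measure is the dimension of the span of its support. Throughout, $K\ge2$.

**Definition 1** (Span law). *For a measure $\mu$ on $\mathsf P(V)$, let $S\mu$ be the image of $\mu^{\otimes K}$ under $(x_1,\dots,x_K)\mapsto x_1\vee\dots\vee x_K$. Let $\nu_\mu$ be the part of $S\mu$ that comes from free tuples.*

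For a signed measure $\eta$ and a finite-dimensional subspace $Y$, the measure $\eta/Y$ is obtained by discarding the mass on $Y$ and projecting the rest to $\mathsf P(V/Y)$. We write $H^2(\alpha,\beta)=\frac12\int(\sqrt{d\alpha}-\sqrt{d\beta})^2$.

When $V=\mathbf R^D$, let $\sigma$ be the uniform probability on $\mathsf P(V)$, and let $C_\mu=\int xx^T d\mu$. The *principal subspace* of $\mu$ is the leading $K$-dimensional eigenspace of $C_\mu$. It is defined when eigenvalues $K$ and $K+1$ differ.

**Lemma 1.** *(Generic projections) Let $\lambda$ have rank at least $n\ge2$. Put $Ax=(\langle g_i,x\rangle)_{i\le n}$, where the $g_i$ are i.i.d. centered Gaussian vectors with injective covariance. Almost surely, $\lambda(\ker A)=0$ and the image $A\lambda$ has rank $n$. If $\eta\ll\lambda$ is a signed measure with $A\eta=0$ almost surely, then $\eta=0$.*

*Proof.* By Fubini's theorem, $\lambda(g_1^\perp)=0$ almost surely. Also, $A$ almost surely maps a fixed free $n$-tuple in the support to a free tuple. This proves the first claim.

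For the second, fix a typical $g_1$. Then $\int\exp(i\langle g_2,x\rangle/\langle g_1,x\rangle)\,d\eta$ vanishes for almost every $g_2$, and by continuity for all $g_2$. So the image of $\eta$ under the injective map $x\mapsto x/\langle g_1,x\rangle$ has zero Fourier transform. ∎

## 2.2 Principal Components Are Not Grassmann Averages in General

For a single line, the squared chordal distance recovers the leading eigenvector of $C_\mu$ for every $\mu$. There is no counterpart for $K\ge2$.

**Theorem 1.** *(No universal average) Let $2\le K<D$. For each $M\in\mathsf{Gr}(K,D)$, let $\mathcal L(M,\cdot)$ be a bounded Borel function on $\mathsf{Gr}(K,D)$. Suppose that whenever $\mu$ has a positive continuous density and a principal subspace, that subspace minimizes $M\mapsto\int\mathcal L(M,X)\,S\mu(dX)$. Then for all $M,M'$, we have $\mathcal L(M,\cdot)=\mathcal L(M',\cdot)$ almost everywhere.*

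*Proof.* Let $\mathcal Q$ be the space of traceless quadratic forms. Let $\mathcal I$ be the space of continuous functions on $\mathsf P(\mathbf R^D)$ that are orthogonal to $\mathcal Q$ in $L^2(\sigma)$.

A positive density $f\in\mathcal I$ has second moment matrix $I/D$. Write $P_M$ for the projector onto $M$. For small $t>0$, the density $f+t(|P_Mx|^2-K/D)$ has principal subspace $M$. Letting $t\to0$ shows that every $M$ is a minimizer for $f$. Put $\Phi=\mathcal L(M,\cdot)-\mathcal L(M',\cdot)$ and

$$Q(f_1,\dots,f_K)=\int\Phi(x_1\vee\dots\vee x_K)\prod_i f_i(x_i)\,\sigma(dx_i).$$

Then $Q(f,\dots,f)=0$ on an open cone of $\mathcal I$. By polarization, $Q=0$ on $\mathcal I^K$. This property survives convolution of $\Phi$ with continuous functions on $O(D)$. So it suffices to show that it forces a continuous $\Phi$ to vanish.

Let $k_a\in\mathcal Q$ represent evaluation at $a$ on $\mathcal Q$. Subtracting from an approximate identity at $a$ its projection onto $\mathcal Q$ gives elements of $\mathcal I$ that converge weakly to $\delta_a-k_a\sigma$. Hence, for every free tuple,

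$$\int\Phi(x_1\vee\dots\vee x_K)\prod_i(\delta_{a_i}-k_{a_i}\sigma)(dx_i)=0 .$$

Expanding the product gives $\Phi(a_1\vee\dots\vee a_K)=R(a_1,\dots,a_K)$, where each term of $R$ contains at most $K-1$ point masses. By dominated convergence, $R$ is continuous at every tuple whose $(K-1)$-subtuples are all free.

Let $a_1,\dots,a_{K-1}$ be a basis of a subspace $Y$, and let $b\notin Y$. Take $a_K$ proportional to $\sum_{i<K}a_i+tb$ and let $t\to0$. We find that $\Phi(Y\vee b)$ does not depend on $b$. Any two $K$-subspaces are joined by a chain in which neighbors share a $(K-1)$-subspace, so $\Phi$ is constant. The constant is $Q(1,\dots,1)=0$. ∎

In particular, the intrinsic mean and the intrinsic median of [2] each fail for some positive continuous density. We now show that the fault does not lie with the spans.

# 3 A Brunn–Minkowski Inequality for Spans

In this section $\dim V=K+1$, and $\lambda$ is any measure with $\nu=\nu_\lambda\neq0$. We draw $(x_1,\dots,x_K)$ from $\lambda^{\otimes K}$, restricted to free tuples and normalized, and put $X=x_1\vee\dots\vee x_K$. Our aim is to show that the points are negatively correlated given $X$.

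## 3.1 Magnifying a Typical Span

By Fubini's theorem we can choose a $\lambda$-null hyperplane, and in it a point $e$ with $\nu\{X\ni e\}=0$. Send this hyperplane to infinity, with $e$ as the vertical direction. Points become pairs $(t,y)\in\mathbf R^{K-1}\times\mathbf R$, and almost every $X$ is a graph

$$y=\ell_t(\xi):=\xi_0+\xi_1t^{(1)}+\dots+\xi_{K-1}t^{(K-1)},\qquad \xi\in\mathbf R^K .$$

We regard $\nu$ as a measure on $\mathbf R^K$. Let $\Omega$ be the open set of affinely independent tuples $\mathbf t=(t_1,\dots,t_K)$. Let $\pi_\xi$ be the conditional law of $\mathbf t$ given $\xi$, a symmetric probability on $\Omega$. Let $U$ be the set of $K$-tuples of points that lie over $\Omega$. The map $(\mathbf t,\zeta)\mapsto(t_i,\ell_{t_i}(\zeta))_{i\le K}$ is a homeomorphism from $\Omega\times\mathbf R^K$ onto $U$.

We use the following theorem of Preiss [11, Theorem 2.5]. For a Radon measure $\nu$ on $\mathbf R^K$ and $\nu$-almost every $\xi$, there are $r_n\to0$ and $c_n>0$ such that the images of $c_n\nu$ under $\xi'\mapsto(\xi'-\xi)/r_n$ converge vaguely to a nonzero Radon measure $\omega$.

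**Lemma 2.** *For $\nu$-almost every $\xi$ there are finite measures $\tau_n$ on $\mathbf R^{K-1}\times\mathbf R$ such that $\tau_n^{\otimes K}$ converges vaguely on $U$ to the image $\Lambda$ of $\pi_\xi\otimes\omega$.*

*Proof.* By the Lebesgue–Besicovitch differentiation theorem and separability, almost every $\xi$ is a Lebesgue point of $\xi'\mapsto\pi_{\xi'}(\varphi)$ for all $\varphi\in C_c(\Omega)$. Let $\tau_n$ be the image of $c_n^{1/K}\lambda$ under $(t,y)\mapsto(t,(y-\ell_t(\xi))/r_n)$. For $\psi\in C_c(\mathbf R^K)$, the integral of $\varphi(\mathbf t)\psi(\zeta)$ against $\tau_n^{\otimes K}$ is

$$c_n\int\pi_{\xi'}(\varphi)\,\psi\big((\xi'-\xi)/r_n\big)\,\nu(d\xi').$$

For each $R$, the sequence $c_n\nu(B(\xi,Rr_n))$ is bounded. So the integral tends to $\pi_\xi(\varphi)\omega(\psi)$. Such products determine vague convergence. ∎

Fix such a $\xi$ and write $\pi=\pi_\xi$.

**Lemma 3.** *(Connectivity) If $B$ is a Borel set and $\pi$ is carried by $B^K\cup(B^c)^K$, then it is carried by one of these two sets.*

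*Proof.* Suppose that both have positive mass. On pairs of tuples, let $\iota_j$ exchange the first point of the first tuple with the $j$th point of the second. By the symmetric exchange property of bases, the open sets $O_j=U^2\cap\iota_j(U^2)$ cover $U^2$. So for some $j$, the part $E$ of $O_j$ lying over $B^K\times(B^c)^K$ has positive $\Lambda\otimes\Lambda$-measure.

On $O_j$, the measure $\Lambda\otimes\Lambda$ is the vague limit of $\tau_n^{\otimes2K}$, so it is $\iota_j$-invariant. Hence $\iota_jE$ has positive measure. But the tuples in $\iota_jE$ have points over both $B$ and $B^c$, a contradiction. ∎

For two points, the conditional law can be classified.

**Lemma 4.** *(Two points on a line) If $K=2$, then $\pi$ has one of the forms*

$$\tfrac12(\delta_{t_0}\otimes m+m\otimes\delta_{t_0}),\qquad \mathbf 1_{s\ne t}\,m(ds)m(dt),\qquad |s-t|\,m(ds)m(dt),$$

*with $m$ finite. In each case $\int f(s)f(t)\,d\pi\le(\int f(s)\,d\pi)^2$ for all bounded Borel $f$.*

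*Proof.* If $\pi$ is carried by a set $\{s=t_0\}\cup\{t=t_0\}$, symmetry gives the first form. Assume that it is not.

*The $\tau_n$ are locally bounded.* Otherwise, along a subsequence, there is a point $(t_0,y_0)$ all of whose neighborhoods have $\tau_n$-mass tending to infinity. To find one, normalize $\tau_n$ on a compact set of unbounded mass and take a point in the support of a weak limit. Since $\tau_n\otimes\tau_n$ is locally bounded on $U$, we get $\tau_n\to0$ on compact sets avoiding $\{t=t_0\}$. This puts $\pi$ in the excluded case.

So a subsequence of $\tau_n$ has a vague limit $\tau$, and $\Lambda=\tau\otimes\tau$ on $U$. Disintegrate $\tau=m_0(dt)\,\tau^t(dy)$, where $m_0$ is a probability and the $\tau^t$ are nonzero Radon measures. Comparing the two disintegrations of $\Lambda$ gives $\pi=k\cdot m_0\otimes m_0$ on $\Omega$, with $0<k<\infty$, and

$$\tau^s\otimes\tau^t=k(s,t)\,(\ell_s,\ell_t)_*\omega\qquad\text{for almost all } s\ne t.\tag{1}$$

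By our assumption, $m_0$ is not carried by two points.

*Suppose $\omega$ has an atom $\zeta$.* Then (1) gives $k(s,t)=\tau^s\{\ell_s(\zeta)\}\,\tau^t\{\ell_t(\zeta)\}/\omega\{\zeta\}$. This is the second form.

*Suppose $\omega$ has no atoms.* Almost every $t$ belongs to a triple of distinct numbers $r,s,t$ for which (1) holds for all pairs. Write $\ell_t=p\ell_r+q\ell_s$, where $p,q\neq0$. By (1), $\tau^r\otimes\tau^t$ is a constant $c$ times the image of $\tau^r\otimes\tau^s$ under $(a,b)\mapsto(a,pa+qb)$. Therefore

$$\tau^t=c\,(b\mapsto pa+qb)_*\tau^s$$

for $\tau^r$-almost every $a$, and by continuity for every $a\in\operatorname{supp}\tau^r$. Thus $\tau^t$ is invariant under the translations in $p(\operatorname{supp}\tau^r-\operatorname{supp}\tau^r)$. Exchanging $r$ and $s$ shows that this set equals $\operatorname{supp}\tau^t-\operatorname{supp}\tau^t$. So $\tau^t$ is a Haar measure on a coset of a closed subgroup of $\mathbf R$.

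If the subgroup were discrete, then $\tau^t$, $\tau^s$ and $\omega$ would be atomic. Hence almost every $\tau^t$ is a multiple of Lebesgue measure, and so is $\omega$. The map $(\ell_s,\ell_t)$ has Jacobian $|s-t|$, so (1) gives the third form.

In the last two forms, the kernel is $m$-integrable in $t$ for at least two values of $s$. So $m$ is finite, and it has a first moment in the third form.

It remains to prove the inequality. For the first form it reads $ab\le(a+b)^2/4$. For the others, put $\mathcal B(f,g)=\int f(s)g(t)\,d\pi$. When $\int f\,dm=0$, the value of $\mathcal B(f,f)$ is, respectively,

$$-\sum_t f(t)^2m\{t\}^2\qquad\text{or}\qquad-2\int\Big(\int_{(-\infty,u]}f\,dm\Big)^2du .$$

So $\mathcal B$ is not positive definite on any plane of functions. Since $\mathcal B(1,1)=1$, it follows that $\mathcal B(f,f)\le\mathcal B(f,1)^2$. ∎

## 3.2 Negative Correlation and Concavity

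Let $Z_j$ consist of $X$ together with the last $j$ points.

**Theorem 2.** *(Negative correlation) Let $\dim V=K+1$ and $0\le j\le K-2$. For almost every value of $Z_j$, we have $\operatorname{Cov}(f(x_1),f(x_2)\mid Z_j)\le0$ for all conditionally square integrable $f$.*

*Proof.* It suffices to consider a countable dense set of continuous $f$. We use induction on $K$, and Lemma 4 is the case $K=2$.

Let $K\ge3$ and $j\ge1$. Fix the last $j$ points, with span $Y$. The images $\bar x_i$ of the other points in $\mathsf P(V/Y)$ follow our model for the measure $\lambda/Y$, with $K-j$ in place of $K$, and they span $X/Y$. Given these images, the points are independent, each drawn from the conditional law of $\lambda$ on its fiber. Replacing $f$ by its fiber average leaves the covariance unchanged, and the induction hypothesis applies.

For $j=0$, fix a typical $X$ and let $Pf(x)=E[f(x_2)\mid x_1=x,X]$. This is a self-adjoint contraction on $L^2$ of the conditional law of $x_1$. The case $j=1$ gives

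$$\langle f,Pf\rangle=E\big[E[f(x_1)f(x_2)\mid Z_1]\,\big|\,X\big]\le E[(Pf(x_K))^2\mid X]=\langle f,P^2f\rangle .$$

So the spectrum of $P$ avoids $(0,1)$. If $Pf=f$, then $f(x_1)=\dots=f(x_K)$ almost surely. Lemma 3, applied to the sets $\{f>c\}$, then shows that $f$ is constant. Hence $P\le0$ on functions of mean zero. ∎

For two measures $\mu,\mu'$, put $\lambda=(\mu+\mu')/2$, $\eta=(\mu-\mu')/2$, and

$$\Delta(Y)=\int\Big(\frac{d(\eta/Y)}{d(\lambda/Y)}\Big)^2d(\lambda/Y).$$

This measures how different $\mu$ and $\mu'$ look when viewed from $Y$.

**Theorem 3.** *(Brunn–Minkowski inequality for spans) Let $\dim V=K+1$. For any measures $\mu,\mu'$, the densities with respect to a common dominating measure satisfy, almost everywhere,*

$$(d\nu_{\mu+\mu'})^{1/K}\ge(d\nu_\mu)^{1/K}+(d\nu_{\mu'})^{1/K}.\tag{2}$$

*If moreover $\mu(L)=\mu'(L)$ for every subspace $L\subseteq V$, then*

$$\int_{\rm free}\Delta(y_1\vee\dots\vee y_{K-1})\,d\lambda^{\otimes(K-1)}\le K\,H^2(\nu_\mu,\nu_{\mu'}).\tag{3}$$

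*Proof.* Both claims are trivial if $\nu_\lambda=0$. Otherwise let $h=d\eta/d\lambda\in[-1,1]$. The density of $\nu_{(1+sh)\lambda}$ with respect to $\nu_\lambda$ is the polynomial

$$q(s)=E\Big[\prod_i(1+sh(x_i))\,\Big|\,X\Big].$$

For rational $s\in(-1,1)$, let $E_s$ denote expectation in the model for $(1+sh)\lambda$, and put $f=h/(1+sh)$. Then

$$q'/q=K\,E_s[f(x_1)\mid X],\qquad q''/q=K(K-1)\,E_s[f(x_1)f(x_2)\mid X].$$

Theorem 2 gives $qq''\le(1-1/K)(q')^2$. So $q^{1/K}$ is almost surely concave on $[-1,1]$. Comparing $s=0$ with $s=\pm1$ proves (2).

Under the extra hypothesis, $\eta$ vanishes on the complement of every subspace. Integrating over $x_1$ first therefore gives $E[h(x_1)\mid x_2,\dots,x_K]=0$. In particular $E[h(x_1)h(x_2)]=0$ and $Eq(\pm1)=1$.

Put $g_j=E[h(x_1)\mid Z_j]$ and $v_j=Eg_j^2$ for $0\le j\le K-1$. Concavity gives $q(s)^{1/K}\le1+sg_0$. Hence $\sqrt{q(1)q(-1)}\le(1-g_0^2)^{K/2}\le1-g_0^2$. Writing $|\nu_\lambda|$ for the total mass, we obtain

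$$H^2(\nu_\mu,\nu_{\mu'})=|\nu_\lambda|\,\big(1-E\sqrt{q(1)q(-1)}\big)\ge|\nu_\lambda|\,v_0 .$$

For $j\le K-2$, let $P$ be the operator of the previous proof, now conditional on $Z_j$. On functions of mean zero, $P\le0$ by Theorem 2. Also $P\ge-1/(K-j-1)$, because $\sum_{i\le K-j}f(x_i)$ has nonnegative variance. So $\|Pf\|^2\le-\langle f,Pf\rangle/(K-j-1)$ for $f=h-g_j$. Taking expectations and using exchangeability,

$$v_{j+1}-v_j\le\frac{v_j-E[h(x_1)h(x_2)]}{K-j-1}=\frac{v_j}{K-j-1}.$$

The factors $(K-j)/(K-j-1)$ telescope, giving $v_{K-1}\le Kv_0$. Finally, $g_{K-1}$ is the value of $d(\eta/Y)/d(\lambda/Y)$ at $X/Y$, where $Y=x_2\vee\dots\vee x_K$. So the left side of (3) is $|\nu_\lambda|v_{K-1}$. ∎

# 4 Recovering the Distribution from Its Spans

## 4.1 The Uniqueness Theorem

By (3), two measures with the same span law look alike from their own points. We must show that this makes them equal. The viewpoints lie inside the support, and the measures may have infinite logarithmic energy, so some care is needed.

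**Lemma 5.** *(Views from inside) Let $V$ be finite-dimensional and let $\lambda$ have rank at least $3$. Let $\eta\ll\lambda$ be a signed measure with $\eta(L)=0$ for every subspace $L\subseteq V$. If $\eta/a=0$ for $\lambda$-almost every point $a$, then $\eta=0$.*

*Proof.* The hypotheses pass to generic projections onto $\mathbf R^3$, because $(A\eta)/(Aa)$ is an image of a restriction of $\eta/a$. By Lemma 1 we may therefore work in the projective plane. Suppose $\eta=\eta_+-\eta_-\ne0$. It has no atoms. It is not carried by a line, since projection from a point off that line is injective on it.

Call a line *heavy* if it has positive $|\eta|$-mass. There are countably many heavy lines. Call a point $a$ *positive* if it satisfies three conditions:

- $\eta/a=0$;
- $a$ lies on at most one heavy line;
- $a\in\operatorname{supp}\eta_+$ and $\eta_-(B(a,r))/\eta_+(B(a,r))\to0$ as $r\to0$.

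Define *negative* points symmetrically. By differentiation of measures, $\eta_+$-almost every point is positive and $\eta_-$-almost every point is negative.

Sort these points into *classes*: one for each heavy line, and a residual class, which we discard if it is null. Each class has $\eta$-mass zero, so it contains points of each sign in positive measure. Call two distinct points *linked* if their line is not heavy. Points of different classes are linked, and so are distinct points of the residual class.

Put $G(a,x)=-\log|a\wedge x|\ge0$ and $G\eta(a)=\int G(a,x)\,\eta(dx)$. For linked $a,c$, let $\theta$ be a unit normal to $a\vee c$. For $T>0$ define

$$F_{a,c}(x)=\log\max\Big(e^{-T},\frac{|\langle x,\theta\rangle|}{|a\wedge x|}\Big)-\log\max\Big(e^{-T},\frac{|\langle x,\theta\rangle|}{|c\wedge x|}\Big).$$

Both ratios lie in $[0,1]$. The first depends only on the line $a\vee x$, and the second only on $c\vee x$. Hence

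$$\int F_{a,c}\,d\eta=0.\tag{4}$$

Moreover $|F_{a,c}|\le T$, and $F_{a,c}$ lies between $0$ and $G(a,\cdot)-G(c,\cdot)$. Off the line $a\vee c$, it converges to this difference as $T\to\infty$.

*Step 1: $G|\eta|$ is finite on every class.* By symmetry, consider a positive point $a_1$, in a class $\mathcal C$. Let $\mathcal C'=\mathcal C$ if this class is residual. Otherwise let $\mathcal C'$ be any other class. Choose a negative $c_1\in\mathcal C'$, and then a negative $c_2\in\mathcal C'$ off $a_1\vee c_1$. Finally choose a positive $a_2\in\mathcal C$ off the three lines through pairs of these points. Each choice excludes only a null part of the class. No three of the four points are collinear, and each $a_i$ is linked to each $c_j$.

Let $F=\sum_{i,j}F_{a_i,c_j}$, and let $C$ denote constants independent of $T$. The lines $a_1\vee c_1$ and $a_1\vee c_2$ differ. So for every $x\neq a_1$, one of the two corresponding ratios $|\langle x,\theta\rangle|/|a_1\wedge x|$ exceeds a fixed positive number. On a small ball $B$ around $a_1$, this and the bounds above give

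$$G_T-C\le F\le2G_T+C,\qquad G_T=\min(G(a_1,\cdot),T).$$

Shrink $B$ so that $\eta_-(B')\le\eta_+(B')/4$ for all concentric balls $B'\subseteq B$. Integrating over the level sets of $G_T$ gives $\int_BG_T\,d\eta_-\le\frac14\int_BG_T\,d\eta_+$. Hence

$$\int_BF\,d\eta\ge\tfrac12\int_BG_T\,d\eta_+-C .$$

The same estimate holds near $a_2$. It also holds near $c_1$ and $c_2$, with $\eta_-$ in place of $\eta_+$, because $F$ and $\eta$ both change sign there. Outside the four balls, $|F|\le C$. By (4), $\int_BG_T\,d\eta_+$ is bounded as $T\to\infty$. Thus $G|\eta|(a_1)<\infty$.

*Step 2: $G\eta$ is constant on the classes.* Dominated convergence in (4) now gives $G\eta(a)=G\eta(c)$ for linked points. Two unlinked points lie on one heavy line, and both are linked to any point of another class. So $G\eta$ takes a single value $\kappa$ on all classes.

*Step 3: domination.* We follow the classical proof of the domination principle. On the round projective plane, $\nabla^2G(a,\cdot)=1-2\pi\delta_a$. So for positive measures $\alpha,\beta$ of equal mass, $G\alpha-G\beta$ is superharmonic off the support of $\beta$.

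By Lusin's theorem there are increasing compact subsets $E_n$ of the classes that exhaust $\eta_+$ and on which $G\eta_+$ is continuous. Let $\beta_n=\eta_+|_{E_n}$, with $\beta_1\neq0$. Both $G\beta_n$ and $G(\eta_+-\beta_n)$ are lower semicontinuous, so $G\beta_n$ is continuous on $E_n$. The continuity principle [14, Theorem 3.1.3] states that a logarithmic potential which is continuous on the support of its measure is continuous everywhere. It applies here in conformal charts, so $G\beta_n$ is continuous.

Choose $t_n\ge0$ so that $\beta_n+t_n\beta_1$ has the same mass as $\eta_-$. Then $t_n\to0$. The function

$$G\eta_--G(\beta_n+t_n\beta_1)+\kappa+t_n\max G\beta_1$$

is lower semicontinuous, nonnegative on $E_n$, and superharmonic off $E_n$. By the minimum principle it is nonnegative everywhere. Letting $n\to\infty$ gives $G\eta_+\le G\eta_-+\kappa$ everywhere, and symmetry gives the reverse inequality. Hence $-2\pi\eta=\nabla^2G\eta=0$, a contradiction. ∎

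**Theorem 4.** *(Spans determine directions) Let $V$ be a real separable Hilbert space, of finite or infinite dimension. Let $\mu,\mu'$ be probability measures on $\mathsf P(V)$, and suppose that $\mu$ has rank greater than $K$. If $S\mu=S\mu'$, then $\mu=\mu'$.*

*Proof.* Linear maps commute with spans. So by Lemma 1 we may assume that $\dim V=K+1$ and that $\mu$ has full rank.

For every subspace $L$ we have $\mu(L)^K=S\mu\{X\subseteq L\}=\mu'(L)^K$. Hence (3) applies, and its right side is zero. This proves the following statement for $j=K-1$:

$$\eta/(y_1\vee\dots\vee y_j)=0\quad\text{for }\lambda^{\otimes j}\text{-almost every free tuple}.\tag{5}$$

Suppose (5) holds for some $j\ge1$, and fix a typical free tuple with span $Y=y_1\vee\dots\vee y_{j-1}$. The measure $\lambda/Y$ has rank $K+2-j\ge3$. The measure $\eta/Y\ll\lambda/Y$ gives mass zero to every subspace, and its projection from $\lambda/Y$-almost every point vanishes. Lemma 5 gives $\eta/Y=0$, which is (5) for $j-1$. At $j=0$ we obtain $\eta=0$. ∎

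The rank bound is sharp. For $2\le r\le K$, all laws with a density on a fixed $r$-dimensional subspace have the same span law.

The theorem also identifies the scope of the Gaussian model. For $K<D$ and $\Sigma\succ0$, the spans have the same law as those of $\mathcal N(0,\Sigma)$ data if and only if the directions do.

## 4.2 An Affine and Kernel Extension

**Corollary 1.** *Let $z$ be a random vector in a real separable Hilbert space, not confined to an affine subspace of dimension $K-1$. Then the law of the affine hull of $K$ independent copies of $z$ determines the law of $z$.*

*Proof.* The map from $z$ to the line through $(z,1)$ is injective. It turns affine hulls into spans, and the image law has rank greater than $K$. Apply Theorem 4. ∎

The mean, covariance and principal components of $z$ are therefore determined whenever they exist. Taking $z$ to be a kernel feature vector gives the same conclusion for kernel PCA. Appending the constant coordinate amounts to adding $1$ to the kernel.

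# 5 Subspace Learning from Spans

Here $V=\mathbf R^D$ with $D>K$, and we observe independent spans $X_1,X_2,\dots$ with law $S\mu$. It suffices to estimate $C_\mu$, since the Davis–Kahan theorem then controls the principal subspace in terms of the eigengap.

## 5.1 Consistency and Stability

Let $d$ metrize weak convergence of laws on the compact space of nonzero subspaces of dimension at most $K$. Let $\hat\nu_N$ be the empirical law of $X_1,\dots,X_N$. Choose a probability $\hat\mu_N$ that minimizes $d(S\hat\mu_N,\hat\nu_N)$ to within $1/N$.

**Corollary 2.** *(Consistency) If every $K$-dimensional subspace is $\mu$-null, then almost surely $\hat\mu_N\to\mu$ weakly. In particular $C_{\hat\mu_N}\to C_\mu$.*

*Proof.* Almost surely $\hat\nu_N\to S\mu$, and so $S\hat\mu_N\to S\mu$. Let $\rho$ be a subsequential limit of $\hat\mu_N$. Take a further limit of the joint laws of a tuple and its span. This gives i.i.d. points $x_i\sim\rho$ contained in a subspace $X\sim S\mu$.

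Suppose $\rho$ charges a subspace $L$ of dimension $k<K$, with $k$ minimal. Then $x_1,\dots,x_k$ span $L$ with positive probability, so $S\mu\{X\supseteq L\}>0$. This is impossible, because a fixed point and $K$ samples from $\mu$ are almost surely free.

Hence $\rho^{\otimes K}$-almost every tuple is free. The span map is continuous at free tuples, so $S\rho=S\mu$. Theorem 4 gives $\rho=\mu$. ∎

From now on, $A$ is a $(K+1)\times D$ matrix with independent standard Gaussian entries.

**Theorem 5.** *(Stability) Let the probabilities $\mu,\mu'$ vanish on proper subspaces, and suppose that $(\mu+\mu')/2\ge a\sigma$ for some $a>0$. Then*

$$\|C_\mu-C_{\mu'}\|_F^2\le8Ka^{1-K}\,E_AH^2(\nu_{A\mu},\nu_{A\mu'})\le8Ka^{1-K}H^2(S\mu,S\mu').$$

*Proof.* The second inequality is data processing. For the first, apply (3) to $A\mu$ and $A\mu'$, and use $\lambda\ge a\sigma$ in the outer integral. If $Y$ is spanned by $K-1$ uniform points, then $\Pi=(Y+\ker A)^\perp$ is a uniformly distributed two-dimensional subspace. We obtain

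$$E\,\Delta(\Pi^\perp)\le Ka^{1-K}E_AH^2(\nu_{A\mu},\nu_{A\mu'}).$$

Let $u$ be the normalized projection of $x$ onto $\Pi$. Symmetry and the identity $E\langle u,x\rangle^2=2/D$ give $E\,uu^T=xx^T/(D-1)+cI$, with $c$ independent of $x$.

Let $B$ be symmetric with $\|B\|_F=1$, and let $B_\Pi$ be the traceless part of its compression to $\Pi$. Then $|u^TB_\Pi u|\le\|B_\Pi\|_F/\sqrt2$. The traceless symmetric matrices form an irreducible representation of $O(D)$ of dimension $(D-1)(D+2)/2$, and $B_\Pi$ is the projection of $B$ onto a two-dimensional subspace of it. So $E\|B_\Pi\|_F^2\le4/((D-1)(D+2))$. Since $\eta$ has total mass zero, Cauchy–Schwarz gives

$$\begin{aligned}\langle B,C_\mu-C_{\mu'}\rangle&=2(D-1)\,E\!\int u^TB_\Pi u\,d\eta\\&\le\sqrt2(D-1)\,E\Big[\|B_\Pi\|_F\sqrt{\Delta(\Pi^\perp)}\Big]\le\sqrt{8\,E\Delta(\Pi^\perp)} .\end{aligned}$$

Taking the supremum over $B$ finishes the proof. ∎

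## 5.2 An Online Algorithm

Fix probability densities $\phi_1,\dots,\phi_J$ with respect to $\sigma$, satisfying $0<b\le\phi_j\le b'$. For $w$ in the probability simplex, put $f_w=\sum_jw_j\phi_j$ and $\rho_w=f_w\sigma$. The likelihood of a projected span $W=AX$ is

$$p_{A,W}(w)=\frac{d\nu_{A\rho_w}}{d\nu_{A\sigma}}(W)=E\Big[\prod_{i\le K}f_w(z_i)\,\Big|\,A(z_1\vee\dots\vee z_K)=W\Big],$$

where the $z_i$ are i.i.d. uniform and $A$ is held fixed. This is a homogeneous polynomial of degree $K$ in $w$. By (2), its logarithm is concave on the simplex for almost every $W$.

We can therefore average mixture weights recursively, in place of subspaces. The update and its potential argument are those of Soft-Bayes [15].

---
**Algorithm 1:** Online PCA from spans

**Input:** spans $X_1,\dots,X_N$ and densities $\phi_1,\dots,\phi_J$

**Output:** a matrix $\hat C$ and its $K$ leading eigenvectors

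1. Set $w_1=(1/J,\dots,1/J)$ and $\gamma=(b/b')\sqrt{(\log J)/N}$.
2. On receiving $X_n$, draw a fresh $A_n$ and put $p_n=p_{A_n,A_nX_n}$.
3. Compute $R_{nj}=\partial_jp_n(w_n)/(Kp_n(w_n))$ for each $j$.
4. Set $w_{n+1,j}=(1-\gamma)w_{nj}+\gamma w_{nj}R_{nj}$.
5. After $N$ spans, return $\hat C=\frac1N\sum_{n\le N}C_{\rho_{w_n}}$.

---

**Theorem 6.** *(Global error bound) If $\mu\ll\sigma$, $J\ge2$ and $N\ge4\log J$, then*

$$E\|\hat C-C_\mu\|_F^2\le4K^2\Big(\frac2b\Big)^{K-1}\Big(\inf_u\mathrm{KL}(\mu\|\rho_u)+\frac{2b'}b\sqrt{\frac{\log J}N}\Big).$$

*Proof.* Euler's identity keeps $w_n$ in the simplex. With $\beta=b'/b$, we have $0\le R_{nj}\le\beta$ and $\gamma\le1/2$. Fix $u$ with $\mathrm{KL}(\mu\|\rho_u)<\infty$. Since $\log(1+s)\ge s-s^2$ for $s\ge-1/2$,

$$\log J\ge\sum_ju_j\log\frac{w_{N+1,j}}{w_{1j}}\ge\gamma\sum_n\Big(\sum_ju_jR_{nj}-1\Big)-N\gamma^2\beta^2 .$$

The bracket equals $K^{-1}\nabla\log p_n(w_n)\cdot(u-w_n)$. By concavity it is at least $K^{-1}\log(p_n(u)/p_n(w_n))$. Hence

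$$\frac1N\sum_n\log\frac{p_n(u)}{p_n(w_n)}\le2K\beta\sqrt{\frac{\log J}N}.$$

Given the past, the $n$th summand has expectation

$$E_A\mathrm{KL}(\nu_{A\mu}\|\nu_{A\rho_{w_n}})-E_A\mathrm{KL}(\nu_{A\mu}\|\nu_{A\rho_u}).$$

The second term is at most $K\,\mathrm{KL}(\mu\|\rho_u)$, by data processing. For the first, use $\mathrm{KL}\ge2H^2$ and Theorem 5 with $a=b/2$. This bounds it below by $(b/2)^{K-1}\|C_{\rho_{w_n}}-C_\mu\|_F^2/(4K)$. Jensen's inequality completes the proof. ∎

For example, let $(\phi_j)$ be $L^1$-dense among the densities with values in $[b,b']$, and take $J=N$. The bound then tends to zero for every $\mu$ with such a density.

# 6 Conclusions

We separated the two steps of Grassmann averaging. Passing to $K$-fold spans preserves the entire law of directions, provided that the data have rank greater than $K$. Averaging the spans with a fixed bounded loss cannot give PCA for all distributions when $2\le K<D$. The tool behind the first statement is a Brunn–Minkowski inequality for arbitrary measures, which also makes the likelihood of projected spans log-concave and leads to an online estimator.

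The uniqueness theorem needs no regularity, but the quantitative results are narrower. They use bounds on densities, and their constants grow exponentially in $K$. Algorithm 1 also requires $K$-fold integrals, and we make no claim about its running time. Whether $C_\mu$ can be learned from spans at a cost polynomial in $K$ and $D$ remains open.
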